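# Exact Data Valuation for Black-Box Learning Algorithms: Near-Optimal Modifications and a Dichotomy for Semivalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Mittal and Jia (2024) made exact Data Shapley tractable for weighted nearest neighbors by adjusting the learner, and asked whether this is possible for more complicated learners. We determine what such an adjustment costs when the learner is a black box that can only be retrained on subsets of its data. The modified learner may use a random seed and the indices of the $N$ data points. With high probability, on every subset of the data, its utility must be within $\varepsilon$ of the original bounded utility and its data values must be computed exactly.

For Data Shapley, $\widetilde\Theta(N^3/\varepsilon^2)$ retrainings are necessary and sufficient, for $\varepsilon$ between an inverse polynomial and a small constant. Among all semivalues, polynomially many retrainings suffice if and only if the moments of the mixing measure eventually agree with a rational function. In the same range of $\varepsilon$, Beta$(\alpha,\beta)$ Shapley costs $\widetilde\Theta(N^{2\alpha+1}/\varepsilon^2)$ for integer $\alpha$ and has no polynomial bound otherwise. Data Banzhaf costs $2^{\Omega(N)}$. Our algorithm applies to every classifier, including neural networks, with soft-label accuracy as the utility.

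## 1 Introduction

Data valuation assigns each training point a share of the credit for a learned model. The scores are used to diagnose datasets and to pay data owners. Their definitions involve retraining on exponentially many subsets, so in practice they are usually estimated.

**Data Shapley and its relatives.** Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019b) scores a point by its average marginal contribution to the model's utility. Other choices of the average give the *semivalues* (Dubey et al., 1981). These include leave-one-out, Beta Shapley (Kwon and Zou, 2022) and Data Banzhaf (Wang and Jia, 2023).

**Shapley-friendly learners.** Exact values are tractable for unweighted nearest neighbors (Jia et al., 2019a). Wang et al. (2024) reached weighted nearest neighbors by changing the learner: with hard labels and rounded weights, the Shapley value becomes a tractable counting problem. The resulting scores are the true Shapley values of a learner that one can run. Later work made the algorithm faster and removed the need for hard labels (Lyu and Peng, 2026), still within nearest neighbor models.

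**Open question from Wang et al. (2024): modifying other learners.** That paper closes by asking whether learners such as neural networks can also be modified so that exact Data Shapley becomes efficient. A method that covers all architectures and training procedures at once should use nothing but the ability to retrain. We ask how many retrainings such a method needs, and for which notions of value it exists.

Our contributions are as follows. All of them concern the black-box model of Definition 3.

**A near-cubic algorithm (Section 4).** With $\widetilde O(N^3/\varepsilon^2)$ retrainings, we evaluate an $\varepsilon$-close utility and compute all of its exact Shapley values. The main tool is a sampler whose output takes very few different values over all leave-one-out versions of a dataset. The algorithm extends to every semivalue whose moment sequence is rational. We call the degree of that rational function the *degree* of the semivalue.

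**A matching lower bound (Section 5.1).** Up to logarithmic factors, no black-box method does better, even if it is adaptive and nonlinear. The bounds also match for Beta Shapley with integer $\alpha$.

**A dichotomy for semivalues (Section 5.2).** If the moment sequence is not eventually rational, polynomially many retrainings do not suffice.

| Semivalue | Degree | Retrainings |
|---|---|---|
| Leave-one-out | $0$ | $O(N)$, no modification |
| Data Shapley | $1$ | $\widetilde\Theta(N^3/\varepsilon^2)$ |
| Beta$(\alpha,\beta)$, integer $\alpha$ | $\alpha$ | $\widetilde\Theta(N^{2\alpha+1}/\varepsilon^2)$ |
| Any of finite degree $r\ge1$ | $r$ | $\widetilde\Omega(N^{r+2}/\varepsilon^2)$ and $\widetilde O(N^{2r+1}/\varepsilon^2)$ |
| Beta$(\alpha,\beta)$, non-integer $\alpha$ | $\infty$ | not polynomially bounded |
| Data Banzhaf | $\infty$ | $2^{\Theta(N)}$ |

*Table 1: The black-box cost of exact valuation, for $N^{-O(1)}\le\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0>0$ depends on the semivalue.*

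Overall, the black-box version of the open question has a positive answer whose cost is determined up to logarithms, and the answer depends sharply on the notion of value.

## 2 Preliminaries

**Setup & Goal.** The training points are indexed by $[N]=\{1,\dots,N\}$, with $N\ge2$. A *utility function* is a map $v:2^{[N]}\to[-1,1]$ with $v(\emptyset)=0$. One query to $v$ is one retraining. We want the values of all points of a dataset $T\subseteq[N]$.

We write $T_p$ for the random subset that keeps each point of $T$ independently with probability $p$. We abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ as $T\cup i$ and $T\setminus i$. Implicit constants may depend on the semivalue.

### 2.1 Data Shapley and Semivalues

**Definition 1 (Semivalue; Dubey et al., 1981).** Let $\xi$ be a probability measure on $[0,1]$. For a set function $w$, the value of $i$ in the dataset $T\ni i$ is
$$\phi_i(w;T)=\int \mathbb E\big[w((T\setminus i)_p\cup i)-w((T\setminus i)_p)\big]\,\xi(dp).$$

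The uniform measure gives Data Shapley. The density proportional to $(1-p)^{\alpha-1}p^{\beta-1}$, with $\alpha,\beta>0$, gives Beta$(\alpha,\beta)$ Shapley. Point masses at $1/2$ and $1$ give Data Banzhaf and leave-one-out. Other point masses in $(0,1)$ give weighted Banzhaf values (Li and Yu, 2023).

**Definition 2 (Degree).** Let $m_k=\int p^k\,\xi(dp)$. The semivalue has *degree* $r$ if $m_k=A(k)/B(k)$ for all large integers $k$, where $A,B$ are coprime real polynomials and $B$ is monic of degree $r$. If there are no such polynomials, its degree is infinite.

Since $m_k$ is bounded, $\deg A\le r$. Data Shapley has $m_k=1/(k+1)$. For integer $\alpha$, Beta$(\alpha,\beta)$ has
$$m_k=\prod_{j=0}^{\alpha-1}\frac{\beta+j}{k+\beta+j},$$
so its degree is $\alpha$ and $A$ is constant. For non-integer $\alpha$ we have $m_k=\Theta(k^{-\alpha})$, so the degree is infinite. It is also infinite for Data Banzhaf, where $m_k=2^{-k}$.

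Degree $0$ means that $\xi$ is supported on $\{0,1\}$. In that case $2N+1$ queries give the exact values of $v$ itself.

### 2.2 Dividends

The *dividends* of $w$ are $\widehat w(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}w(I)$, so that $w(T)=\sum_{J\subseteq T}\widehat w(J)$. Define
$$(Lw)(T)=\sum_{i\in T}\big(w(T)-w(T\setminus i)\big).$$
Checking on the basis functions $T\mapsto\mathbf 1[J\subseteq T]$ gives
$$\widehat{Lw}(J)=|J|\,\widehat w(J),\qquad \mathbb E\,w(T_p)=\sum_{J\subseteq T}p^{|J|}\widehat w(J),\qquad \phi_i(w;T)=\sum_{i\in J\subseteq T}m_{|J|-1}\widehat w(J).\tag{1}$$
If $F$ is a polynomial of degree $d$, then $(F(L)w)(T)$ involves only the values $w(T\setminus I)$ with $|I|\le d$.

## 3 Making a Black-Box Learner Shapley-friendly

A modified learner must run on whichever dataset it is given, without access to the points outside it. As with nearest neighbors, its exact values should be computable on each such dataset.

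**Definition 3 (Scheme).** A *$(q,\varepsilon)$-scheme* for $\xi$ consists of a random seed and, for each seed and each $T\subseteq[N]$, a deterministic procedure. The procedure makes at most $q$ adaptive queries to $v$, all at subsets of $T$. It returns a modified utility $g(T)\in\mathbb R$ and scores $\psi_i(T)$ for $i\in T$. For every utility $v$, with probability at least $3/4$ over the seed, the following hold for all $T$ simultaneously:

1. **Closeness:** $|g(T)-v(T)|\le\varepsilon$.
2. **Exactness:** $\psi_i(T)=\phi_i(g;T)$ for all $i\in T$.

Let $q_\xi(N,\varepsilon)$ be the least $q$ for which a scheme exists.

We describe the two difficulties in the case of Data Shapley.

**Challenge #1: an exact value involves every subset.** Rounding a black-box utility leaves a sum of exponentially many unrelated terms.

**Solution #1: choose the potential first.** By a theorem of Hart and Mas-Colell (1989), for any $Q$ with $Q(\emptyset)=0$, the game $g=LQ$ has Shapley values $Q(T)-Q(T\setminus i)$. We let $Q$ be a seeded estimate of the solution of $L\Phi=v$, and we *define* $g=LQ$. Sampling error then affects only closeness.

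**Challenge #2: one evaluation of $g$ needs up to $N+1$ values of $Q$.** Making $Q$ accurate to $\varepsilon/N$ on all $2^N$ datasets takes about $N^3/\varepsilon^2$ samples. The usual seeded sample is $T\cap R$ for a fixed random mask $R$. Deleting any of its points creates a new training set, so the total becomes about $N^4/\varepsilon^2$.

**Solution #2: make different deletions produce the same sample.** We take the sample to be the support of the solution of a random linear system. For subsets of density $1/2$, all the leave-one-out datasets together then produce only $O(\log N)$ distinct samples in expectation.

## 4 Exact Valuation for Semivalues of Finite Degree

Throughout this section, $\xi$ has degree $1\le r<\infty$, with $A$ and $B$ as in Definition 2. All proofs are in Appendix B.

### 4.1 Exact Values from an Estimated Potential

**Lemma 4.** All roots of $B$ have negative real part, and
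$$m_k=A(k)/B(k)+\xi(\{0\})\mathbf 1[k=0]\quad\text{for all }k\ge0.$$
There is an integrable, real-analytic function $\kappa:(0,1)\to\mathbb R$ such that $\int_0^1p^k\kappa(p)\,dp=1/B(k)$ for all $k\ge0$, and $|\kappa(p)|=O((1-p)^{r-1})$ on $[1/2,1)$.

For Data Shapley, $\kappa=1$, $A=1$ and $B(L-1)=L$. In general, define
$$\Phi(T)=\int_0^1\mathbb E\,v(T_p)\,\frac{\kappa(p)}p\,dp.$$
The integral converges because $|\mathbb E\,v(T_p)|\le Np$.

**Lemma 5.** We have $B(L-1)\Phi=v$. Moreover, let $Q$ be any set function with $Q(\emptyset)=0$, and put $g=B(L-1)Q$ and $\Psi=A(L-1)Q$. Then
$$\phi_i(g;T)=\Psi(T)-\Psi(T\setminus i)+\xi(\{0\})\,g(\{i\}).\tag{2}$$

### 4.2 A Sampler That Is Shared Across Deletions

**Definition 6.** Let $\mathbb F$ be a field with $b$ elements. Draw $a_1,\dots,a_N\in\mathbb F^N$ and $c_1,\dots,c_{2N}\in\mathbb F$ independently and uniformly. Let $a_{N+1},\dots,a_{2N}$ be the standard basis of $\mathbb F^N$.

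For $U\subseteq[N]$, call an index $k$ *kept* if the restriction $a_k|_U$ is outside the span of $a_1|_U,\dots,a_{k-1}|_U$. Exactly $|U|$ indices are kept. Let $x(U)\in\mathbb F^N$ be the unique vector that vanishes outside $U$ and satisfies $\langle a_k,x(U)\rangle=c_k$ for all kept $k$. Let $\sigma(U)$ be its support.

**Lemma 7.** For every $U$, the set $\sigma(U)$ is distributed as $U_{1-1/b}$. For every fixed $d\ge1$,
$$\mathbb E\,\big|\{\sigma(U\setminus I):|I|\le d\}\big|=O\big((b\log N)^d\big).$$

In words, deleting $d$ points drops $d$ equations. With high probability these are among the last $O(\log N)$ kept equations, which leaves few possible solutions.

### 4.3 The Algorithm

Dense samples need large fields and are shared less, so we draw them less often. Put $\gamma(p)=\max(1-p,1/N)$ and $\zeta=\int_0^1|\kappa|\gamma\,dp$. Note that $\zeta=\Theta(1)$.

**Algorithm 1.** The seed consists of $M$ independent copies of the following draw.

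1. Draw $p$ with density $|\kappa|\gamma/\zeta$.
2. If $p\le1-1/N$, let $b$ be the least power of two with $b\ge1/(1-p)$. Set $\pi=1-1/b$ and draw $\sigma$ as in Definition 6. Otherwise set $\pi=1$ and $\sigma(U)=U$.
3. Form $R\subseteq[N]$ by taking one uniformly random index and adding each other index independently with probability $p/\pi$.

Each draw defines a set function
$$X(T)=\operatorname{sign}(\kappa(p))\,\frac{\zeta N}{\gamma(p)\,\pi\,|R|}\;v\big(\sigma(T\cap R)\big).$$
Let $Q$ be the average of the $M$ functions. On input $T$, return $g(T)=(B(L-1)Q)(T)$ and the scores given by (2), querying each distinct set once.

**Theorem 8.** Let $\varepsilon,\delta\in(0,1)$, and take $M=\Theta\big(\varepsilon^{-2}N^{2r}(N+\log\frac1\delta)\log N\big)$ with a large enough constant. For every utility $v$, Algorithm 1 has the following properties.

1. Exactness holds for every seed.
2. With probability at least $1-\delta$, for all $T$ simultaneously, closeness holds and the number of queries is
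$$O\big(\varepsilon^{-2}N^{2r}(N+\log\tfrac1\delta)\log^{r+3}N\big).$$
3. For Data Shapley and each $T$, we have $\mathbb E\sum_{i\in T}(\psi_i(T)-\phi_i(v;T))^2=O(\varepsilon^2/N^2)$.

Given the seed, the remaining work is $\mathrm{poly}(N,1/\varepsilon,\log\frac1\delta)$ arithmetic operations.

Taking $\delta=1/4$ and stopping any run that exceeds the query bound gives $q_\xi(N,\varepsilon)=\widetilde O(N^{2r+1}/\varepsilon^2)$. Part 3 says that the new values match the original ones on their natural scale $1/N$.

The algorithm is linear in $v$ and its queries are non-adaptive. It can therefore be applied directly to predictions, which produces an actual learner.

**Corollary 9.** Let a classifier with $C$ classes, trained on $S\subseteq[N]$, output the probability vector $f_S(x)$ on input $x$. Let $\mathcal X$ be a finite set of inputs. There is a seeded learner $f'$ that uses only the points in its training set, their indices, and the parameters $N,C,|\mathcal X|,\varepsilon,\delta$, such that with probability at least $1-\delta$ the following hold for all $T\subseteq[N]$.

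1. For each $x\in\mathcal X$, $f'_T(x)$ is a probability vector within total variation distance $\varepsilon$ of $f_T(x)$.
2. Training $f'_T$ takes $\widetilde O\big(C^2\varepsilon^{-2}N^{2r}(N+\log(C|\mathcal X|/\delta))\big)$ trainings of $f$.
3. The same trainings give the exact values of all points of $T$ for the soft-label accuracy $S\mapsto\operatorname{avg}_{(x,y)}f'_S(x)_y$, on any validation set with inputs in $\mathcal X$.

**Remark 1 (Scope).** Soft-label accuracy equals the expected accuracy of a label drawn from $f'_S(x)$. We do not claim exactness for the accuracy of the most likely label. If $f$ is randomized, we fix its random bits. Like SGD with a fixed shuffle, $f'$ distinguishes points by index, so duplicate points can receive slightly different values.

## 5 Lower Bounds

The hard utilities below take values in $\{0,1\}$. Each is the accuracy, on one validation point, of some black-box binary classifier. The bounds therefore also apply to modifications of classifiers that retrain on subsets of their data.

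### 5.1 The Cubic Cost Is Necessary

**Theorem 10.** Let $\xi$ have degree $1\le r<\infty$. There is $\varepsilon_0>0$ such that, for every fixed $c>0$, all large $N$ and all $N^{-c}\le\varepsilon\le\varepsilon_0$,
$$q_\xi(N,\varepsilon)=\Omega\Big(\frac{N^{r+2}}{\varepsilon^2\log^{2r}N}\Big).$$
If $A$ is constant, then
$$q_\xi(N,\varepsilon)=\Omega\Big(\frac{N^{2r+1}}{\varepsilon^2\log^{2r}N}\Big).$$
The implicit constants depend on $\xi$ and $c$. For Data Shapley one can take $\varepsilon_0=1/100$.

**Intuition.** Consider Data Shapley, and let the utilities of large subsets be independent coins of bias $\theta$. An exact score must track $\theta$ while reading only $q$ coins. Changing those coins affects the modified learner only on their supersets, which have Shapley weight about $1/N$. So the score can move by only about $\varepsilon/N$ in response.

However, among exponentially many datasets there is one whose $q$ coins imitate a bias of $\theta+\Omega(\sqrt{N/q})$. The scheme must be correct there too, which forces $\sqrt{N/q}\lesssim\varepsilon/N$.

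**Remark 2 (One value is as costly as all).** For Data Shapley and Beta Shapley with integer $\alpha$, the proof counts only the queries used for the score of a single point. The bound holds even if training the modified learner may take unlimited time.

### 5.2 Semivalues of Infinite Degree

**Theorem 11.** Fix $\varepsilon<1/2$. If $\xi$ has infinite degree, then $q_\xi(N,\varepsilon)$ is not bounded by any polynomial in $N$. If $\xi$ is a point mass in $(0,1)$, then $q_\xi(N,\varepsilon)=\Omega(2^{N/8}/\sqrt N)$.

**Intuition.** Change $v$ on one typical set. Few procedures notice, so both $g$ and its values change on few datasets. After symmetrization, the dividends of such a sparse change are, up to sign, a low-degree polynomial in the set size. By (1), the moments $m_k$ are then a ratio of two such polynomials.

Theorems 8, 10 and 11 give Table 1 and the following dichotomy.

**Corollary 12.** For fixed $\varepsilon\in(0,1/2)$, the cost $q_\xi(N,\varepsilon)$ is polynomially bounded if and only if $\xi$ has finite degree.

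## 6 Conclusion

We characterized the semivalues that can be made exact in polynomial time by a small black-box modification. For Data Shapley and Beta Shapley with integer $\alpha$, we determined the cost up to logarithms. These results are theoretical: a cubic number of retrainings is impractical for large datasets. Theorem 10 shows that a substantially cheaper method must exploit the structure of the learner, as nearest neighbor algorithms do, or weaken Definition 3. For semivalues of degree $r\ge2$ with non-constant $A$, the exact exponent, which lies between $r+2$ and $2r+1$, remains open.

## Appendix A Extended Related Works

**Exact values through structure.** For weighted nearest neighbors, Zhang et al. (2025) value a variant of the game obtained by duplicating points. Zhang et al. (2026) compute Banzhaf values, and Lyu and Peng (2026) treat regression and soft labels. For other learners, In-Run Data Shapley (Wang et al., 2025) replaces retraining by games along one training trajectory. Local Shapley (Yang et al., 2026) restricts the game to a support set. These two approaches change the game without guaranteeing uniform closeness to the retraining utility of an arbitrary learner.

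**Black-box complexity.** Permutation sampling estimates every Shapley value within $\varepsilon$ using $O(N\log N/\varepsilon^2)$ queries, so exactness costs about $N^2$ times more than this baseline. Data Banzhaf has a particularly efficient estimator (Wang and Jia, 2023), in contrast with Theorem 11. Uribarri and Matakos (2026) prove query lower bounds for exact Shapley values in terms of interaction order. Our lower bounds let the algorithm choose the game it solves.

**Origins of the techniques.** The Shapley case of Lemma 5 is due to Hart and Mas-Colell (1989). Calvo and Santos (1997) showed that solutions with a potential are Shapley values of auxiliary games. Integrating over $T_p$ goes back to Owen (1972). Definition 6 combines consistent sampling (Broder, 1997) with isolation by random linear equations (Valiant and Vazirani, 1986). The walk over coin biases in Theorem 10 is in the spirit of lower bounds for samplers (Canetti et al., 1995) and for reproducible estimation (Impagliazzo et al., 2022).

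## Appendix B Missing Proofs

### B.1 Proof of Lemma 4

The function $m(z)=\int_{(0,1]}p^z\,\xi(dp)$ is holomorphic and bounded by $1$ on $\operatorname{Re}z>0$. Hence $(B(z)m(z)-A(z))/(z+1)^r$ is bounded and holomorphic there. It vanishes at all large integers.

The zeros $z_j$ of a nonzero bounded holomorphic function on this half-plane satisfy $\sum_j\operatorname{Re}z_j/(1+|z_j|^2)<\infty$ (the Blaschke condition; Garnett, 1981, Chapter II). The large integers violate this condition, so $Bm=A$ identically.

Thus $A/B$ is bounded on the open half-plane. Since $A$ and $B$ are coprime, $B$ has no root in the closed half-plane. We get $m_k=A(k)/B(k)$ for $k\ge1$. Letting $z\downarrow0$ gives $A(0)/B(0)=1-\xi(\{0\})$.

Write $B(z)=\prod_{j=1}^r(z+\lambda_j)$, and let $\lambda_*=\min_j\operatorname{Re}\lambda_j>0$. Let $K$ be the convolution on $[0,\infty)$ of the functions $e^{-\lambda_jt}$. It is an exponential polynomial with Laplace transform $1/B$. It is real because $B$ is real, and it satisfies $|K(t)|\le t^{r-1}e^{-\lambda_*t}$. The substitution $p=e^{-t}$ shows that $\kappa(p)=K(\ln(1/p))/p$ has the stated properties. ∎

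### B.2 Proof of Lemma 5

By (1) and Lemma 4, $\widehat\Phi(J)=\widehat v(J)/B(|J|-1)$ for $J\neq\emptyset$, and $\widehat\Phi(\emptyset)=0$. This proves the first claim.

For the second, $\widehat g(J)=B(|J|-1)\widehat Q(J)$ and $g(\emptyset)=0$. Hence
$$\phi_i(g;T)=\sum_{i\in J\subseteq T}A(|J|-1)\widehat Q(J)+\xi(\{0\})\,g(\{i\}).$$
The sum equals $\Psi(T)-\Psi(T\setminus i)$. ∎

### B.3 Proof of Lemma 7

Given the vectors $a_k$, the map from the kept right-hand sides to $x(U)|_U$ is a bijection onto $\mathbb F^U$. So $x(U)|_U$ is uniform, which proves the first claim.

For the second claim, let $n=|U|$ and consider $I\subseteq U$ with $|I|\le d$. There are at most $(N+1)^d$ such sets. A linear dependence on $U$ remains a dependence on $U\setminus I$. So every index kept for $U\setminus I$ is kept for $U$, and exactly $|I|$ indices are dropped.

Let $\ell=d+\lceil2d\log_2(N+1)\rceil$. Let $G$ be the event that, for every such $I$, all indices $k\le n-\ell$ are kept for $U\setminus I$. For one $I$, the probability of failure is at most
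$$\sum_{k=1}^{n-\ell}b^{\,k-1-(n-d)}\le b^{\,d-\ell}\le(N+1)^{-2d}.$$
Hence $\Pr(G^c)\le(N+1)^{-d}$.

The vector $x(U\setminus I)$ vanishes outside $U$. It is therefore determined by its inner products with the vectors $a_k$ kept for $U$. These inner products equal $c_k$, except possibly at the dropped indices. On $G$, all dropped indices lie in one set of at most $\ell$ indices, namely those kept for $U$ that exceed $n-\ell$. So on $G$ there are at most $(1+\ell b)^d$ possible vectors. The expected number of distinct samples is at most $(1+\ell b)^d+1$. ∎

### B.4 Proof of Theorem 8

**Exactness.** We have $Q(\emptyset)=0$, so Lemma 5 applies for every seed. All queries are subsets of $T$.

**The mean of one draw.** Fix $p$ and put $\rho=p/\pi$. By construction $\pi\ge\max(p,1/2)$. The probability of drawing a nonempty set $R$ is
$$\frac{|R|}{\rho N}\cdot\rho^{|R|}(1-\rho)^{N-|R|}.\tag{3}$$
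If $R$ were distributed as $[N]_\rho$, then $\sigma(T\cap R)$ would be distributed as $T_p$, by Lemma 7. The empty set $R$ would contribute $v(\emptyset)=0$. Therefore
$$\mathbb E[X(T)\mid p]=\operatorname{sign}(\kappa(p))\,\frac{\zeta}{\gamma(p)\,p}\,\mathbb E\,v(T_p).$$
Integrating over $p$ gives $\mathbb EX=\Phi$. By Lemma 5, $\mathbb E\,B(L-1)X=v$.

**Closeness.** The function $X$ depends on $T$ only through $T\cap R$, and $\|X\|_\infty=O(N/(\gamma|R|))$. The operator $L$ preserves the class of functions of $T\cap R$, and has sup-norm at most $2|R|$ on it. Since $1\le|R|\le N$,
$$\|B(L-1)X\|_\infty=O(N^r/\gamma(p))=O(N^{r+1}).$$
For each $T$, the second moment of $(B(L-1)X)(T)$ is
$$O\Big(N^{2r}\int_0^1\frac{|\kappa|}{\gamma}\,dp\Big)=O(N^{2r}\log N).$$
As $r+1\le2r$, Bernstein's inequality gives
$$\Pr\big(|g(T)-v(T)|>\varepsilon\big)\le2\exp\Big(-\Omega\Big(\frac{M\varepsilon^2}{N^{2r}\log N}\Big)\Big)\le\delta\,2^{-N-1}.$$

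**Number of queries.** The terms $g(\{i\})$ need only the utilities of singletons, which is at most $N$ queries. Everything else needs $Q(T\setminus I)$ for $|I|\le r+1$.

For one draw, let $W$ be the number of distinct sets $\sigma((T\cap R)\setminus I)$ with $|I|\le r+1$. Always $W\le(N+1)^{r+1}$. When $p\le1-1/N$, Lemma 7 applies with $b\le2/\gamma(p)$. Otherwise $\gamma(p)=1/N$. In both cases $\mathbb E[W\mid p]=O((\log N/\gamma(p))^{r+1})$. By Lemma 4,
$$\mathbb EW=O\Big(\log^{r+1}N\int_0^1|\kappa|\,\gamma^{-r}dp\Big)=O(\log^{r+2}N).$$
Let $\bar W\ge1$ denote this upper bound. By the Chernoff bound, the total over the $M$ draws exceeds $2M\bar W$ with probability at most
$$\exp\Big(-\frac{M\bar W}{3(N+1)^{r+1}}\Big)\le\delta\,2^{-N-1}.$$
A union bound over both events and all $T$ proves Part 2. Each $\sigma(U)$ is computed by Gaussian elimination over a field of size at most $2N$, so the remaining work is polynomial.

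**Error of the values.** For Data Shapley, $\psi_i(T)$ is the average of $M$ independent copies of $X(T)-X(T\setminus i)$. By Lemma 5 their mean is $\phi_i(v;T)$. The difference vanishes unless $i\in R$, so
$$\sum_{i\in T}\big(X(T)-X(T\setminus i)\big)^2=O\big(N^2/(\gamma^2|R|)\big).$$
By (3), $\mathbb E[1/|R|\mid p]\le\min(1,1/(pN))$. The expectation of the sum is therefore
$$O\Big(N^2\int_0^1\frac{\min(1,1/(pN))}{\gamma(p)}\,dp\Big)=O(N\log N).$$
Dividing by $M$ proves Part 3. ∎

### B.5 Proof of Corollary 9

Algorithm 1 returns $g(T)=\sum_{S\subseteq T}w_{T,S}\,v(S)$. The weights and the queried sets depend only on the seed and $T$. Run it with accuracy $\eta=\varepsilon/(2C)$ and failure probability $\delta/(C|\mathcal X|)$, and define
$$f'_T(x)=\Big(1-\frac\varepsilon2\Big)\Big[f_\emptyset(x)+\sum_Sw_{T,S}\big(f_S(x)-f_\emptyset(x)\big)\Big]+\frac{\varepsilon}{2C}\mathbf 1.$$
The entries sum to one. If an entry is negative, the learner outputs the uniform distribution instead.

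Apply Theorem 8 to each utility $v_{x,y}(S)=f_S(x)_y-f_\emptyset(x)_y$ and take a union bound. With probability at least $1-\delta$, every entry of the bracket is within $\eta$ of the corresponding entry of $f_T(x)$, for all $T$ and all $x\in\mathcal X$. In that event no entry of $f'_T(x)$ is negative, and its total variation distance from $f_T(x)$ is at most $C\eta/2+\varepsilon/2\le\varepsilon$.

The soft-label accuracy of $f'$ is then a constant plus a linear combination of the modified utilities $g_{x,y}$. Its exact values follow from (2) by linearity. Each trained model serves all pairs $(x,y)$. ∎

### B.6 Proof of Theorem 10

Consider a $(q,\varepsilon)$-scheme, and let $n=\lfloor(N-1)/2\rfloor$. We study the score of the last point, $N$. Write $\|\kappa\|=\int_0^1|\kappa|$.

**Step 1: a linear functional computed with few queries.** Let $D\subseteq[2n]$ have size $n$. For $T\subseteq D$, put
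$$h(T)=g(T\cup N)-g(T),\qquad y(T)=\psi_N(T\cup N)-\xi(\{0\})\,h(\emptyset).$$
Let $\mathcal E_D$ be the event that closeness and exactness hold on all subsets of $D\cup N$. On $\mathcal E_D$, Definition 1, (1) and Lemma 4 give $\widehat y(J)=\widehat h(J)A(|J|)/B(|J|)$.

By Bézout's identity, there are polynomials $A^*,B^*$ of degree at most $r-1$ with $A^*A+B^*B=1$. If $A$ is constant, take $A^*=1/A$ and $B^*=0$. Define
$$Y=\big(A^*(L)y+B^*(L)h\big)(D).$$
For a fixed seed, $Y$ is computed by a decision tree with at most $q'$ queries. Here $q'=O(N^{r-1}q)$ in general, and $q'=O(q)$ if $A$ is constant. On $\mathcal E_D$,
$$Y=\sum_{J\subseteq D}\frac{\widehat h(J)}{B(|J|)}=\sum_{T\subseteq D}\nu(T)h(T),\qquad\nu(T):=\int_0^1p^{|T|}(1-p)^{n-|T|}\kappa(p)\,dp.\tag{4}$$
It suffices to prove $q'=\Omega(N^{2r+1}/(\varepsilon^2\log^{2r}N))$. We may assume $q'\le N^{2r+1}/\varepsilon^2$, so $q'$ is polynomial in $N$.

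Since $\kappa$ is analytic and nonzero, there is an interval $[p_1,p_2]\subseteq[0.6,0.8]$ with $a:=\int_{p_1}^{p_2}\kappa\ne0$. After negating $Y$, $\nu$ and $\kappa$ if necessary, assume $a>0$. Set $\varepsilon_0=a/(20\|\kappa\|)$. For Data Shapley, the full interval gives $a=1/5$ and $\varepsilon_0=1/100$.

Call $S\subseteq D$ *active for $D$* if $p_1n\le|S|\le p_2n$. For an active set,
$$|\nu(S)|\le\|\kappa\|\Big/\binom n{|S|}\le\|\kappa\|\,2^{-n/5}.\tag{5}$$
By the law of large numbers and dominated convergence, $\sum_{S\text{ active}}\nu(S)=a+o(1)$.

We use utilities whose restriction to the subsets of $D\cup N$ has the following form. For active $S$, $v(S\cup N)=u(S)\in\{0,1\}$. On all other subsets, $v$ is zero. Put $u(S)=0$ for inactive $S$.

**Step 2: the functional is insensitive to few bits.** Fix any seed. Let $e(T)$ be $h(T)-u(T)$ clipped to $[-2\varepsilon,2\varepsilon]$, and define
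$$Z(u)=\sum_{T\subseteq D}\nu(T)\big(u(T)+e(T)\big).$$
On $\mathcal E_D$ no clipping occurs, so $Y=Z$ by (4).

Each procedure queries only subsets of its input. Thus $e(T)$ depends only on the bits $u(S)$ with $S\subseteq T$. Suppose $u$ and $u'$ differ on at most $q'$ active sets. Then $e(T)$ can change only if $T$ contains one of these sets. For $p\le1-t$, the set $D_p$ contains a given active set with probability at most $e^{-0.6nt}$. Hence, by (5),
$$|Z(u)-Z(u')|\le q'\|\kappa\|2^{-n/5}+4\varepsilon\Big(\int_{1-t}^1|\kappa|+q'\|\kappa\|e^{-0.6nt}\Big).$$
Take $t=c_1\ln N/N$ for a large constant $c_1$. By Lemma 4 the integral is $O(t^r)$. So for a constant $c_2$ and all large $N$,
$$|Z(u)-Z(u')|\le\lambda:=c_2\,\varepsilon\,(\ln N/N)^r.\tag{6}$$
The constants do not depend on the seed or on $D$. Define
$$H=\lfloor a/(6\lambda)\rfloor,\qquad\Theta=\{1/4+j/(2H):0\le j\le H\}.$$
For large $N$, we have $1\le H\le\mathrm{poly}(N)$.

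**Step 3: on some dataset, failure is exponentially rare.** By Hoeffding's inequality for sampling without replacement, a random $n$-subset of $[2n]$ meets a fixed one in at least $0.6n$ points with probability at most $e^{-n/50}$. A greedy choice therefore gives a family $\mathcal D$ of at least $e^{n/50}$ such subsets, with pairwise intersections smaller than $0.6n$. A set that is active for one member of $\mathcal D$ is contained in no other member.

Draw a utility as follows. Independently for each $D\in\mathcal D$, choose $\theta_D$ uniformly from $\Theta$. Let $v(S\cup N)$ be independent Bernoulli$(\theta_D)$ bits for the sets $S$ active for $D$. Set $v=0$ everywhere else.

By averaging, some seed succeeds with probability at least $3/4$ over this utility. Fix that seed. The events $\mathcal E_D$ are now independent, and success implies all of them. Hence $\sum_D\Pr(\mathcal E_D^c)\le\ln(4/3)<1$, and some $D$ has $\Pr(\mathcal E_D^c)\le e^{-n/50}$.

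Fix that $D$, and let $P_\theta$ be the law of its bits $u$ given $\theta_D=\theta$. For large $N$,
$$P_\theta(\mathcal E_D^c)\le(H+1)e^{-n/50}\le e^{-n/100}\qquad\text{for all }\theta\in\Theta.\tag{7}$$

**Step 4: the median must travel far.** Let $\mu_\theta$ be a median of $Y$ under $P_\theta$. The sum $\sum_T\nu(T)u(T)$ has mean $\theta a+o(1)$. By (5), its variance is at most $\|\kappa\|^22^{-n/5}$. On $\mathcal E_D$, it is within $2\varepsilon\|\kappa\|\le a/10$ of $Y$. Chebyshev's inequality and (7) give $|\mu_\theta-\theta a|\le a/10+o(1)$. Therefore
$$\mu_{3/4}-\mu_{1/4}\ge0.3a-o(1).\tag{8}$$

**Step 5: with few queries, the median moves slowly.** Suppose $q'\le nH^2/2000$, and let $\theta<\theta'$ be adjacent in $\Theta$.

Draw $u\sim P_\theta$. Independently, run the decision tree for $Y$, answering each new query to a bit of $u$ with a fresh Bernoulli$(\theta')$ bit. Let $Y'$ be its output. Let $u'$ be $u$ overwritten with these answers. Then:

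- $u$ and $u'$ differ on at most $q'$ active sets;
- $Y(u')=Y'$;
- $Y'$ is independent of $u$ and has the law of $Y$ under $P_{\theta'}$.

Let $P'$ be the law of $u'$. Under both $P'$ and $P_\theta$, given the transcript of the tree, the unread bits are independent Bernoulli$(\theta)$. By the chain rule for relative entropy,
$$\mathrm{KL}(P'\,\|\,P_\theta)\le q'\,\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le\frac{4q'}{3H^2}\le\frac n{1500}.$$
Every event $E$ satisfies $P'(E)\ln(1/P_\theta(E))\le\mathrm{KL}(P'\|P_\theta)+\ln2$. With (7), this gives $P'(\mathcal E_D^c)\le1/10$ for large $N$.

So with probability greater than $3/4$, both $u$ and $u'$ lie in $\mathcal E_D$. In that case (6) gives
$$|Y'-Y(u)|=|Z(u')-Z(u)|\le\lambda.$$
By independence, the event $\{Y'\ge\mu_{\theta'},\ Y(u)\le\mu_\theta\}$ has probability at least $1/4$. The two events intersect, so $\mu_{\theta'}-\mu_\theta\le\lambda$.

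Summing over the grid gives $\mu_{3/4}-\mu_{1/4}\le H\lambda\le a/6$, which contradicts (8). Hence
$$q'>\frac{nH^2}{2000}=\Omega\Big(\frac{N^{2r+1}}{\varepsilon^2\log^{2r}N}\Big).\qquad∎$$

### B.7 Proof of Theorem 11

**Lemma 13.** Let $\varepsilon<1/2$, and let $d\ge0$ and $s$ be integers with $2d+1\le s\le N/2$. Suppose a $(q,\varepsilon)$-scheme exists and
$$4q\sqrt s\,\Big(\frac{2d+1}s\Big)^{d+1}<1.\tag{9}$$
Then there are polynomials $A_s,B_s$ of degree at most $d$, with $B_s(s-1)\ne0$, such that
$$m_kB_s(k)=A_s(k)\qquad\text{for }k=s-1,\dots,s+2d.$$

*Proof.* We use only the points $[2s]$. Let $v_0=0$. For each $s$-subset $R$, let $v_R(S)=\mathbf 1[S=R]$. The scheme succeeds on both $v_0$ and $v_R$ with probability at least $1/2$. Fix a seed for which this happens for at least half of the sets $R$.

Let $\mathcal F(R)$ be the family of sets $T\subseteq[2s]$ whose procedure queries $R$ when run on $v_0$. Every member of $\mathcal F(R)$ contains $R$, and $\sum_R|\mathcal F(R)|\le q4^s$. Since $\binom{2s}s\ge4^s/(2\sqrt s)$, we can fix a set $R$ for which both runs succeed and $|\mathcal F(R)|\le4q\sqrt s$.

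Let $\Delta$ be the modified utility for $v_R$ minus the modified utility for $v_0$. Fix $i\in R$. For $J\subseteq[2s]\setminus R$, put
$$h(J)=\Delta(R\cup J),\qquad y(J)=\phi_i(\Delta;R\cup J).$$
For $T\notin\mathcal F(R)$ the two runs are identical. By exactness, $h(J)=y(J)=0$ unless $R\cup J\in\mathcal F(R)$. By closeness, $h(\emptyset)\ge1-2\varepsilon>0$.

The function $\Delta$ vanishes on sets that do not contain $R$. Its dividends vanish there too, and $\widehat\Delta(R\cup J)=\widehat h(J)$. By (1),
$$\widehat y(J)=m_{s-1+|J|}\,\widehat h(J).\tag{10}$$

A uniformly random $(2d+1)$-subset $W$ of $[2s]\setminus R$ contains a given set of more than $d$ points with probability at most $((2d+1)/s)^{d+1}$. By (9) and a union bound, we can fix $W$ so that $h$ and $y$ vanish on all subsets of $W$ with more than $d$ points.

Let $\bar h_l$ and $\bar y_l$ be their averages over the $l$-subsets of $W$. Define polynomials in $j$ by
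$$B_s(s-1+j)=\sum_{l=0}^d(-1)^l\binom jl\bar h_l,\qquad A_s(s-1+j)=\sum_{l=0}^d(-1)^l\binom jl\bar y_l.$$
For $0\le j\le2d+1$, the averages of $\widehat h$ and $\widehat y$ over the $j$-subsets of $W$ are $(-1)^jB_s(s-1+j)$ and $(-1)^jA_s(s-1+j)$, respectively. Averaging (10) gives the claimed identity. Finally, $B_s(s-1)=h(\emptyset)\ne0$. ∎

**Infinite degree.** Suppose $q_\xi(N,\varepsilon)\le N^d$ for some integer $d$ and all large $N$. With $N=2s$, condition (9) holds for all large $s$.

The polynomial $A_sB_{s+1}-A_{s+1}B_s$ has degree at most $2d$. It vanishes at the $2d+1$ integers $s,\dots,s+2d$, so it is zero. Hence $A_s/B_s$ is the same rational function for all large $s$. Since $B_s(s-1)\ne0$, this function takes the value $m_{s-1}$ at $s-1$. So $\xi$ has finite degree.

**Point masses.** Let $m_k=p^k$ with $0<p<1$. Take $s=\lfloor N/2\rfloor$ and $d=\lfloor s/4\rfloor-1$, and suppose (9) holds. By Lemma 13, the function $x\mapsto p^xB_s(x)-A_s(x)$ has $2d+2$ distinct real zeros. By Rolle's theorem, its $(d+1)$-st derivative has at least $d+1$ zeros.

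That derivative is $p^x$ times a nonzero polynomial of degree at most $d$, which is a contradiction. So (9) fails. Since $2d+1\le s/2$, we obtain
$$q\ge\frac{2^{d+1}}{4\sqrt s}=\Omega\big(2^{N/8}/\sqrt N\big).\qquad∎$$
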